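# Boosting Naive Bayes: A Convergence Theorem and Its Use in the Multiclass Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Naive Bayes, a standard weak learner in experiments on online boosting, can provably be boosted. It violates the weak-learning assumption of Chen, Lin and Lu (2014), even on linearly separable data. Nevertheless, we prove an analogue of the Perceptron convergence theorem: binary Naive Bayes, trained only on its errors, makes finitely many errors on every linearly separable sequence of Boolean examples. With $d$ features and margin $\gamma$, where $2^{-d}\le\gamma\le d^{-5}$, the worst-case number of errors is $(1/\gamma)^{\Theta(d)}$. With three classes the theorem fails, and Naive Bayes can err forever although each class is linearly separable from the rest. Both obstacles are removed by the one-versus-rest decomposition and suitable example weights. This gives a bandit algorithm for $K$ classes that uses $K$ Naive Bayes learners and makes $O(K^2/\gamma^2)$ expected errors, regardless of the number of rounds.

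## 1. Introduction

Online boosting builds an accurate learner by passing weighted examples to simple ones. Chen et al. (2014) brought this approach to the multiclass bandit problem, where the only feedback is whether a prediction was right. They split the problem into one-versus-rest tasks, assume an online weak learner for these tasks, and justify the assumption for online gradient descent. Their experiments also use a very different learner, Naive Bayes, for which they give no such justification.

In this paper, we ask what can be proved for that learner. Naive Bayes on Boolean features is a linear classifier, so the basic case is linearly separable data. Even here, it can fail to fit its training set (Domingos & Pazzani, 1997), and its success depends on the sampling distribution (Zhang et al., 2000). Can a booster, which only selects and weights examples, always make it succeed?

We first observe that the weak-learning assumption fails for Naive Bayes. We then study the simplest reweighting rule, which gives weight one to errors and zero to all other examples. Our main result is that this rule always converges, and that its worst-case number of errors is $(1/\gamma)^{\Theta(d)}$ for $2^{-d}\le\gamma\le d^{-5}$ (Theorems 1 and 3). In comparison, the Perceptron makes at most $1/\gamma^2$ errors (Novikoff, 1962). For three classes the rule need not converge at all (Theorem 2). Binary learners with small weights, however, recover the Perceptron's bound up to a constant, and this yields our bandit algorithm (Theorem 4).

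The usual Perceptron argument does not apply, because an update changes normalized frequencies in only one class. We replace the norm of the weight vector by a potential built from mutual information. The lower bound shows that an imbalance in the learned class prior can decay very slowly, causing errors the whole time.

Finally, we relate these results to earlier work. Boosting of Naive Bayes was studied by Elkan (1997) and Oza & Russell (2001). Littlestone (1995) tested mistake-driven Naive Bayes in simulations, and Su et al. (2008) proposed a related rule that weights examples by their prediction loss. The closest analysis is that of Littlestone & Mesterharm (1996), who proved mistake bounds for a different mistake-driven Bayesian algorithm. A report of Littlestone (1996), which we know only by its title, concerns symmetric variants. We know of no previous finite mistake bound for ordinary Naive Bayes, with separate class tables and a learned prior. In the bandit setting, the boosters of Zhang et al. (2019) also require a weak-learning assumption. Beygelzimer et al. (2019) obtained a bound independent of the horizon using Perceptrons, and we use their exploration rule.

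## 2. Naive Bayes in different settings

Instances lie in $\{-1,+1\}^d$, with $d\ge2$. Naive Bayes keeps a count $n_{y,j,a}$ for each label $y$, feature $j$ and value $a$. These counts start at 1, so the class counts $n_y=n_{y,j,-1}+n_{y,j,+1}$ start at 2. Feeding $(x,y)$ with weight $\eta$ adds $\eta$ to $n_{y,j,x_j}$ for every $j$. Let $n=\sum_y n_y$, and let $Z_y$ be the weighted sum of the instances fed with label $y$. The predicted label maximizes

$$s_y(x)=\ln n_y+\sum_j\ln\frac{2n_{y,j,x_j}}{n_y}=\ln n_y+\sum_j\ln\Big(1+\frac{x_jZ_{yj}}{n_y}\Big).\tag{1}$$

For two labels $\pm1$, we write $f=s_+-s_-$.

In the batch setting, every example is fed once. In the online full-information setting, the learner predicts before seeing the label, and the *mistake-driven* learner is fed only its errors. We count ties as errors. An *error run with weight $\eta$* is a sequence of binary examples, fed with weight $\eta$ from the initial counts, such that $yf(x)\le0$ just before each example $(x,y)$ is fed.

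In the bandit setting, labels lie in $[K]=\{1,\dots,K\}$. After predicting $\hat y_t$, the algorithm learns only whether $\hat y_t=y_t$. The binary label for class $k$ is $y_{tk}=+1$ if $y_t=k$ and $-1$ otherwise.

We use the following notation. A *comparator* is a pair $(h_0,h)$ with $h_0^2+\|h\|_2^2\le1$. For $0<\gamma\le1$, put $\Gamma=\gamma\sqrt{d+1}$. The comparator's *hinge loss* on a binary sequence is

$$L=\sum_t\max\big\{0,\;1-y_t(h_0+\langle h,x_t\rangle)/\Gamma\big\}.$$

The sequence has *margin $\gamma$* if some comparator has $L=0$. This is the usual margin after scaling $(1,x)$ to unit length. All constants hidden in asymptotic notation are absolute.

## 3. Naive Bayes as an online weak learner

The *advantage* of predictions $p_t\in[-1,1]$ under weights $w_t$ is $\sum_t w_ty_tp_t/\sum_t w_t$. Chen et al. (2014) assume the following, with a specific value of $W$.

**Assumption 1.** *There are $\gamma_0>0$ and $W<\infty$ such that the learner has advantage at least $\gamma_0$ whenever the example weights lie in $[0,1]$ and sum to at least $W$.*

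**Claim 1.** *Naive Bayes violates Assumption 1 on data labeled by the majority of three features, whether it predicts $\operatorname{sign}f$ or the posterior mean $\tanh(f/2)$.*

*Proof.* Let $x=y\cdot(u,v,\dots,v)$, with nine copies of $v$, where $y,u,v$ are independent. The label $y$ is uniform, and $u$ is a uniform triple with exactly two entries $+1$. The triple $v$ is $(+1,+1,+1)$ with probability $1/3$, and is otherwise uniform with exactly one entry $+1$. Repeatedly feed a finite list with this distribution, using unit weights. Then $yf(x)$ converges to $\ln2+9(v_1+v_2+v_3)\ln(5/4)$. On two thirds of the list this is below $-\ln3$, so $y\tanh(f/2)<-1/2$ there. The limiting advantage is therefore negative. □

A weaker property will suffice for boosting, namely that error runs cannot be too long. To prove it, let $\pi_y=n_y/n$, and let $H$ be the entropy of $(\pi_+,\pi_-)$ in nats. Let $I_j$ be the mutual information of the table $(n_{y,j,a}/n)_{y,a}$. Define

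$$I=\sum_jI_j,\qquad \phi=\ln2-H+I,\qquad \Lambda=\sum_{y,j,a}\ln n_{y,j,a},\qquad A=n(H-I)+\eta\Lambda .$$

Initially $n=4$ and $A=4\ln2$. By concavity, $0\le\Lambda\le4d\ln(n/4)$. The next two lemmas show that errors push $A$ up, which drives $\phi$ toward zero, while a margin keeps $\phi$ away from zero.

**Lemma 1.** *There is an absolute constant $c\in(0,1]$ such that each step of an error run increases $A$ by at least $\eta F(H)\ge\eta H$, where $H$ is measured before the step and*

$$F(z)=z+\frac cd\,z\ln\frac{\ln2}{z}.$$

*Proof.* Let $g(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v$. Then

$$n(H-I)=\sum_{j,a}g(n_{+,j,a},n_{-,j,a})-(d-1)\,g(n_+,n_-).$$

Since $\partial g/\partial u=\ln(1+v/u)$ decreases in $u$,

$$\eta\ln\frac{u+v}{u}-\eta\ln\frac{u+\eta}{u}\;\le\; g(u+\eta,v)-g(u,v)\;\le\;\eta\ln\frac{u+v}{u}.$$

Suppose $(x,y)$ is fed. Put $\lambda_j=\ln(n_{y,j,x_j}/n_{-y,j,x_j})$, $b=\ln(n_y/n_{-y})$ and $\ell(z)=\ln(1+e^{-z})$. Apply the left inequality to each feature and the right one to the class counts. The subtracted terms sum to the increase of $\eta\Lambda$, so

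$$\Delta A/\eta\ge\sum_j\ell(\lambda_j)-(d-1)\ell(b).$$

The condition $yf(x)\le0$ says that $\sum_j\lambda_j\le(d-1)b$. As $\ell$ is convex and decreasing, Jensen's inequality and Taylor's theorem give

$$\Delta A/\eta\ge d\,\ell(b-b/d)-(d-1)\ell(b)=\ell(b)-b\ell'(b)+\frac{b^2}{2d}\ell''(\xi)$$

for some $|\xi|\le|b|$. Here $\ell(b)-b\ell'(b)=H$ and $\ell''(\xi)\ge\ell''(b)=\pi_+\pi_-$.

It remains to compare $\pi_+\pi_-b^2/2$ with $H\ln(\ln2/H)$. Both vanish at $b=0$. Their ratio is a positive continuous function of $|b|>0$, with limit $1$ at zero and $1/2$ at infinity. It is therefore bounded below by some $c>0$. □

**Lemma 2.** *After any sequence with hinge loss $L$ has been fed with weight $\eta$,*

$$\sqrt\phi\;\ge\;\Gamma\Big(2\pi_+\pi_--\frac{2+\eta L}{n}\Big).$$

*Proof.* Let $P=\pi_+\pi_-$ and $\mu=Z_+/n_+-Z_-/n_-$. If $L_y$ is the hinge loss on class $y$, then

$$y\big((n_y-2)h_0+\langle h,Z_y\rangle\big)\ge\Gamma(n_y-2-\eta L_y).$$

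Multiplying by $P/n_y=\pi_{-y}/n$ and adding over $y$ gives

$$\frac{2|\pi_+-\pi_-|}{n}+P\|\mu\|_2\ge\Gamma\Big(2P-\frac{2+\eta L}n\Big).$$

By Pinsker's inequality, $\ln2-H\ge(\pi_+-\pi_-)^2/2$ and $I_j\ge P\mu_j^2/2$. Since $n\ge4$ and $P\le1/4$, the left side is at most $\sqrt{(\ln2-H)/2}+\sqrt{I/2}\le\sqrt\phi$. □

Now consider an error run with weight 1 and margin $\gamma$. Write $A_n$ for the potential when the total count is $n$, and let $\varepsilon=\gamma^2/64$.

First, we have

$$\phi>2\varepsilon\quad\text{whenever } n\ge16.\tag{2}$$

Otherwise Pinsker's inequality gives $\pi_+\pi_-\ge1/4-\varepsilon\ge3/16$. Lemma 2 then gives $\phi\ge\Gamma^2/16>2\varepsilon$, a contradiction.

Next, we show that $\delta_n=\Lambda/A_n$ becomes negligible. Both class counts are at least 2, so $H\ge(2/n)\ln(n/2)\ge(\ln n)/n$. Summing Lemma 1 gives $A_n\ge(\ln n)^2/2$. Thus $\delta_n\le1/2$ for $n\ge n_1=\lceil e^{16d}\rceil$. Since

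$$H\ge H-I=(1-\delta_n)A_n/n,\tag{3}$$

we get $A_{n+1}\ge(1+\frac1{2n})A_n$ for such $n$, and hence $A_n\ge\sqrt{n/n_1}$. It follows that $\delta_n\le4d(\ln n)\sqrt{n_1/n}$. So there is $n_2=(d/\gamma)^{O(d)}$, with $n_2\ge n_1$, such that $\delta_n\le c\varepsilon/(4d)$ for all $n\ge n_2$ reached by the run.

Finally, for $n\ge n_2$, put $a_n=A_n/n$ and $z_n=\ln(\ln2/a_n)\le\ln n$. Then

$$\phi=\big(1-(1-\delta_n)e^{-z_n}\big)\ln2,$$

so (2) forces $z_n>\varepsilon$. The function $F$ is increasing and concave on $[0,\ln2]$, with $F(0)=0$. Lemma 1 and (3) therefore give

$$A_{n+1}-A_n\ge(1-\delta_n)F(a_n)=(1-\delta_n)\Big(1+\frac{cz_n}d\Big)a_n\ge\Big(1+\frac{cz_n}{2d}\Big)a_n .$$

Hence $a_{n+1}\ge a_n\big(1+\frac{cz_n}{2d(n+1)}\big)$. Using $\ln(1+u)\ge u/2$ on $[0,1]$, we get $z_{n+1}\le z_n\big(1-\frac{c}{4d(n+1)}\big)$. Consequently,

$$\varepsilon<z_n\le(\ln n_2)\Big(\frac{n_2+1}{n+1}\Big)^{c/(4d)}.$$

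Solving for $n$, we obtain the following.

**Theorem 1.** *On any binary sequence with margin $\gamma$, mistake-driven Naive Bayes with unit weights makes at most $(d/\gamma)^{O(d)}$ errors.*

We add two remarks. First, since $f$ is affine in $x$, repeatedly feeding misclassified examples from a finite set terminates if and only if the set is linearly separable. In particular, every Boolean threshold function is computed exactly by Naive Bayes trained on some multiset of its own examples.

Second, some implementations start the class prior at 1, so that the first term of (1) is $\ln(n_y-1)$. An error then implies $yf(x)\le\ln(n_y/(n_y-1))$. Since $\ell$ is 1-Lipschitz, the proof goes through after adding $\sum_y\ln(n_y-1)$ to $\Lambda$ and adjusting constants.

## 4. Limits of unit weights

In this section we show that Theorem 1 does not extend to three classes and that its exponent is tight. All weights are 1. Both proofs use the following lemma, which turns near ties into errors by appending irrelevant features.

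**Lemma 3.** *Consider a sequence with $K\in\{2,3\}$ classes and $d_0$ features, whose first $K$ labels are distinct. Feed every example, and let $B\ge d_0$. Suppose that before each example $(x,y)$, the class counts are within a factor $3/2$ of each other and*

$$s_y(x)-\max_{k\ne y}s_k(x)\le B/n_y .$$

*Then for any multiple $m$ of 32 with $m>6B$, one can append $m$ features so that every example after the first is strictly misclassified.*

*Proof.* Give each new feature a type $(\sigma,u,v_1,v_2,v_3)\in\{-1,+1\}^5$, using all types equally often, and number the classes from 1. Let $z_y=v_y$ if $\sigma=+1$ and $z_y=u$ otherwise. On the successive examples of class $y$, the feature takes the values

$$z_y,\;-v_y,\;v_y,\;-v_y,\;v_y,\dots$$

Its class sum $Z_y$ thus alternates between $z_y$ and $z_y-v_y$. Below, $\mathbb E$ denotes the average over types. Note that $\mathbb E[z_yv_y]=1/2$.

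Consider an example of class $y$ that is not the first of its class, and let $\xi=\pm v_y$ be its feature value. For either parity, $\mathbb E[\xi Z_y]=-1/2$, so

$$\mathbb E\ln(1+\xi Z_y/n_y)\le-\frac1{2n_y}.$$

For $k\ne y$, the sign $\xi$ is uniform and independent of $Z_k$. Also $\mathbb EZ_k^2=1$ and $|Z_k|\le n_k/2$. Since $n_k\ge3$ and $n_k\ge2n_y/3$,

$$\mathbb E\ln\Big(1+\frac{\xi Z_k}{n_k}\Big)=\frac12\,\mathbb E\ln\Big(1-\frac{Z_k^2}{n_k^2}\Big)\ge-\frac2{3n_k^2}\ge-\frac1{3n_y}.$$

The new features therefore favor every wrong class by at least $m/(6n_y)>B/n_y$.

Now consider the first example of a class $y\ne y_1$. The new features add nothing to $s_y$, and they add $m\big(\frac12\ln\frac43+\frac14\ln\frac89\big)>m/12>B/2$ to $s_{y_1}$. The original scores favor $y$ over $y_1$ by at most $d_0\ln(3/2)\le B/2$, so this example is misclassified too. □

The very first example is a tie, so the mistake-driven learner feeds the entire padded sequence. After renaming labels, the same holds under any fixed tie-breaking rule.

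### 4.1. Three classes

Take three blocks of nine features. Each block holds a *signal* triple and two copies of a *noise* triple. The instances of class $y$ are all those of the following form:

- The signal triple of block $y$ has two entries $+1$, and the other signal triples have one each.
- The noise triple of block $y$ has two entries $+1$. Of the other noise triples, one is all $+1$ and one is all $-1$.

Each class is separated from the rest by the majority of its signal triple. Present the labels in the order $1,2,3,1,2,3,\dots$, with each class cycling through its instances.

In class $k$, the limiting frequency of $+1$ is $2/3$ throughout block $k$. It is $1/3$ for the other signal features and $1/2$ for the other noise features. Let $\alpha_k$ and $\beta_k$ count the entries $+1$ in the signal and noise triples of block $k$ of $x$. By (1), up to a term independent of $k$,

$$s_k(x)=(\alpha_k+\beta_k)\ln4+O(1/n).$$

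The true class has $\alpha_k+\beta_k=2+2$, and one wrong class has $1+3$. Thus Lemma 3 applies with a constant $B$, and we have the following.

**Theorem 2.** *There is an infinite three-class sequence, in a fixed dimension, on which mistake-driven Naive Bayes errs in every round, although each class is separated from the rest by the majority of three features.*

### 4.2. Two classes

Let $M$ be large, and let $p$ satisfy $M^4\le2^p$ and $p\le M$. An instance has $M$ *driver* features $x_1,\dots,x_M$. It also has $2p$ *counter* features, which encode two integers $u,v\in\{0,\dots,2^p-1\}$ in binary. The drivers will sustain an imbalance between the classes. The counter will keep the classes separable while barely affecting the scores.

Positive examples alternate between $(u,v)=(0,0)$ and $(2^p-1,2^p-1)$. Negative examples cycle through the pairs

$$(i,\;i+1),\quad(-2-i,\;-1-i)\pmod{2^p},\qquad i=0,1,\dots,2^p-1 .$$

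The last two examples of each cycle have $(u,v)=(2^p-1,0)$, and we call them *special*. All other negative examples have $v=u+1$.

Each round has a sign $a$, chosen below. All drivers equal $a$, except that special examples have $(x_1,x_2)=(+1,-1)$. On every example,

$$u-v+\tfrac12-2^{p-1}(x_1-x_2)=y/2 .$$

The left side is affine in the features, with coefficient norm at most $2^p$. After padding to dimension $d$, the margin is therefore at least

$$2^{-p-1}/\sqrt{d+1}.\tag{4}$$

Let $\chi(i)\in\{-1,+1\}^p$ encode $i$ modulo $2^p$, so that $\chi(-1-i)=-\chi(i)$. The two negative examples with index $i$ have counter sum $(\chi(i)-\chi(i+1),\,\chi(i+1)-\chi(i))$, which telescopes over $i$. Hence $|Z_{yj}|\le3$ for each counter feature at all times. While the class counts are within a factor $3/2$, the counter thus contributes only $O(p/n)$ to $f$. Let $f^0$ be the remaining part of $f$, which comes from the prior and the drivers.

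We start with $14M$ rounds whose labels repeat the pattern $+,-,+,-,+,-,+$, with $a$ alternating within each class. No special example occurs in these rounds. Throughout them, $1\le n_+/n_-\le3/2$ and $|f|\le\ln(3/2)+O(M/n)=O(M/n)$.

We then run phases $r=0,1,\dots,R-1$, where $R=\lfloor pM/100\rfloor$. In phase $r$, we set $a=(-1)^r$, and $n$ doubles from $N_r=2^r(14M+4)$ to $N_{r+1}$. In each round, let $G$ be the value of $f^0$ when all drivers equal $a$. We present the next negative example if $G>0$, and the next positive example otherwise.

**Lemma 4.** *In every round of these phases, $1\le n_+/n_-\le3/2$ and the presented example satisfies $yf^0(x)\le0$.*

*Proof.* Drivers $3,\dots,M$ have identical counts. For $\sigma=\pm1$, let $\lambda_\sigma=\ln(n_{+,3,\sigma}/n_{-,3,\sigma})$. Both values start at $\ln\frac{4M+1}{3M+1}\in[0.28,0.29]$. We show by induction over rounds that

$$2^{-p/2}\le\lambda_{-1},\lambda_{+1}\le0.4 .\tag{5}$$

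Assume that (5) has held so far. The number $b=\ln(n_+/n_-)$ lies between $\lambda_{-1}$ and $\lambda_{+1}$, which gives the first assertion.

At the start of phase $r$, the value $-a$ of driver 3 has total count at least $N_r/2$, and the value $a$ has total count at least $N_r/4$. Both therefore have total count at least $n/4$ throughout the phase. By (5), each of the four counts of driver 3 is at least $n/10$. There have been at most $2^{-p}n$ special examples, so the log-ratios of drivers 1 and 2 are $\lambda_\sigma+O(2^{-p})$.

Let $\Delta=\lambda_{-a}-\lambda_a$ and $\theta=n_{-,3,-a}/n_-\ge1/5$. By the mean value theorem,

$$b-\lambda_a=\ln(1-\theta+\theta e^{\Delta})=\kappa\Delta\qquad\text{for some }\kappa\in[1/10,1].$$

It follows that

$$G=b-M\kappa\Delta+O(2^{-p}).\tag{6}$$

A non-special example has $yf^0(x)=yG\le0$ by construction. A special example is presented only if $G>0$, and exactly one of its drivers differs from $a$. By (6), it has

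$$f^0(x)=G+\Delta+O(2^{-p})=\Big(1-\frac1{M\kappa}\Big)G+\frac b{M\kappa}+O(2^{-p})>0,$$

because $b\ge2^{-p/2}\ge M^22^{-p}$. This gives the second assertion.

It remains to maintain (5). During phase $r$ only $\lambda_a$ changes, by at most $10/N_r$ per round. It rises only when $G\le0$, in which case (6) implies $\lambda_a<\lambda_{-a}$. So the larger of the two values grows by at most $10/N_r$ during the phase. It never exceeds $0.29+20/N_0\le0.4$.

The value $\lambda_a$ falls only when $G>0$, in which case (6) implies $M\kappa\Delta\le2b$. If $\Delta>0$, then $b\le\lambda_{-a}$. So for either sign of $\Delta$, we have $\lambda_a\ge\rho\lambda_{-a}$ before the update, where $\rho=1-20/M\ge3/4$. Thus, if the smaller value is $\lambda$ at the start of phase $r$, it stays at least $\rho\lambda-10/N_r$ during that phase. Unrolling this recurrence bounds it below by

$$\rho^{r+1}\Big(0.28-\frac{10}{N_0}\sum_{i\ge0}2^{-i}\rho^{-i-1}\Big)\ge\rho^{R}\Big(0.28-\frac{40}{N_0}\Big)\ge\frac14\,2^{-40R/M}\ge2^{-p/2}.$$

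This completes the induction. □

The sequence has length at least $2^R$ and satisfies the conditions of Lemma 3 with $B=O(M)$. Given a large $d$ and $2^{-d}\le\gamma\le d^{-5}$, fix a sufficiently large absolute constant $C$ and set

$$p=\min\Big\{\Big\lfloor\log_2\frac1{2\gamma\sqrt{d+1}}\Big\rfloor,\;\Big\lfloor\frac d{2C}\Big\rfloor\Big\}.$$

Choose an integer $M\in[d/C-32,\,d/C]$ such that $m=d-M-2p$ is a multiple of 32. Then $M^4\le2^p$, $p\le M$ and $m>6B$. By (4), the padded sequence has margin $\gamma$. Since $R=\Omega(d\log(1/\gamma))$, combining this with Theorem 1 gives our main result.

**Theorem 3.** *For all sufficiently large $d$ and all $2^{-d}\le\gamma\le d^{-5}$, the largest number of errors that mistake-driven Naive Bayes with unit weights makes on a binary sequence with margin $\gamma$ is $(1/\gamma)^{\Theta(d)}$.*

Thus an inverse-polynomial margin allows $d^{\Theta(d)}$ errors, which is far more than the number of distinct instances.

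## 5. Our bandit boosting algorithm

Theorem 2 suggests using binary learners, and Theorem 3 suggests changing the example weights. Small weights are a natural choice, because (1) resembles a Perceptron score when the counts are near their initial values. The following lemma makes this quantitative.

**Lemma 5.** *If an error run with weight $\eta$ has length $4/\eta$ and hinge loss $L$, then $1/\eta\le256/\gamma^2+2L$.*

*Proof.* Throughout the run, $n\le8$ and hence $\Lambda\le3d$. Put $U=n\ln2-A+3d\eta$, so that $\phi\le U/n$. By Lemma 1, each step increases $U$ by at most $\eta(\ln2-H)\le\eta U/n$. Thus $U/n$ never increases. It starts at $3d\eta/4$, so $\phi\le d\eta$.

At the end, $n=8$ and $\pi_+\pi_-\ge3/16$. Lemma 2 then gives $1-\eta L\le8\sqrt\eta/\gamma$. Hence $\eta L\ge1/2$ or $\eta\ge\gamma^2/256$. □

Since the margin is unknown, we restart a learner with half the weight whenever its total count reaches 8. Algorithm 1 combines this with the exploration rule of Beygelzimer et al. (2019).

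> **Algorithm 1** Bandit boosting with Naive Bayes
>
> For each $k\in[K]$, start a binary learner $f_k$ and set $\eta_k=1$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Receive $x_t$.
> 2. If some $f_k(x_t)>0$, predict such a $k$. If this is wrong, feed $(x_t,-1)$ to learner $k$ with weight $\eta_k$.
> 3. Otherwise, predict a uniformly random $k$. If this is right, feed $(x_t,+1)$ to learner $k$ with weight $\eta_k$.
> 4. If learner $k$ now has total count 8, reset it and halve $\eta_k$.
>
> **end for**

Fix a sequence of examples. For each $k$, fix a comparator and $\gamma_k\in(0,1]$, and let $L_k$ be the corresponding hinge loss on the examples $(x_t,y_{tk})$. Put $Q_k=256/\gamma_k^2+2L_k$.

Between resets, learner $k$ receives an error run. By Lemma 5, it is reset only when $1/\eta_k\le Q_k$. Summing the geometrically growing run lengths shows that it receives at most $16Q_k$ updates in total.

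Every error in step 2 causes an update. Step 3 errs with probability $(K-1)/K$ and updates with probability $1/K$. The expected number of errors is therefore at most $K-1$ times the expected number of updates, and we obtain the following.

**Theorem 4.** *On any sequence with $K\ge2$ classes, and for every choice of comparators and $\gamma_1,\dots,\gamma_K$, the expected number of errors of Algorithm 1 is*

$$O\Big(K\sum_{k=1}^K\big(\gamma_k^{-2}+L_k\big)\Big).$$

*In particular, it is $O(K^2/\gamma^2)$ if every class is separated from the rest with margin $\gamma$.*

On separable data, this matches up to a constant the bound that Beygelzimer et al. (2019) obtain with Perceptrons, after converting their joint normalization of the $K$ comparators. The algorithm has no parameter to tune. It uses each learner only through its predictions, weighted updates and resets.

## 6. Conclusion

Naive Bayes fails the weak-learning assumption used for bandit boosting, but it can still be boosted on linearly separable data. Training on errors always converges for two classes, with worst case $(1/\gamma)^{\Theta(d)}$ in the stated range of margins, and can fail for three. One-versus-rest learners with small weights recover the guarantee of the Perceptron. Our lower bounds use adversarially ordered examples, and the behavior under random order remains open. It is also open whether the algorithm of Chen et al. (2014) has a guarantee for Naive Bayes that does not rely on Assumption 1.
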